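# A digital interface without noise accumulation for layered Gaussian relay networks with generic gains at high SNR

Claude

*Autonomous unpublished manuscript*

*Abstract*—A source with $K$ antennas reaches a destination with $K$ antennas over $D$ Gaussian hops, with $K$ single-antenna relays between consecutive hops. The gains are fixed and known, and all minors of the hop matrices are bounded away from zero and infinity. We show that above an SNR threshold that does not depend on $D$, the capacity is within $2.54K$ bits of the cut-set bound at every depth.

Every relay decodes a noiseless digital signal, as in the lifting procedure of Anand and Kumar. Their procedure pays for the pruning of every hop at the source. Here each hop produces the correlation that the next hop needs, so the costs do not add up.

For every even $K$, some networks in the class lose $K/30$ bits under any scheme, so the order of the gap is optimal. On other networks in the class, every compute-and-forward scheme with independent messages loses about $K\log K$ bits. A weaker depth-independent guarantee holds at every SNR at which all links are at or above the noise level.

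## I. Introduction

A relay that cannot remove its noise has to forward it, and the noise then uses up capacity on later hops. Anand and Kumar [1], [2] showed how every relay in a Gaussian network can remove its noise exactly. Their source prunes a code for a deterministic network until the signals that can arrive at each node are sparse enough to be decoded. The cost is paid once per node and comes to $O(M\log M)$ bits for $M$ nodes. In a network with $D$ hops and $K$ relays per layer, $M$ is about $KD$, while the cut-set bound is about $K\log\mathrm{SNR}$. The guarantee therefore says nothing about deep networks.

We show that the cost of pruning need not grow with depth. For fully connected layers with generic fixed gains, at high SNR, the total loss is $2K+o(1)$ bits relative to the cut-set bound with independent inputs. This is 6 dB, whatever the width and the depth. Allowing for beamforming in the cut-set bound raises the gap to $2.54K$ bits (Theorem 3.1).

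The scheme distributes the pruning. For a receiver to decode, the $K$ signals that reach it must jointly satisfy one constraint, although no relay knows more than one of them. We let a single transmitter on the previous hop impose the constraint on its own signal. That signal is a linear combination of what the $K$ relays receive, so each relay holds one additive share of the constraint. The relays write their shares into their transmissions, and the next hop adds them up.

The SNR threshold of Theorem 3.1 is large, and Section V gives a weaker guarantee below it. Section VI shows that a loss linear in $K$ can be unavoidable, and that schemes with independent messages at the transmitters of a hop cannot in general attain it.

### A. Summary of previous work

Quantize-map-and-forward [3], noisy network coding [4] and distributed decode-forward [5] come within a gap of the cut-set bound that is linear in the number of nodes. Over all topologies this order is necessary [10], [11].

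Kolte, Özgür and El Gamal [6] studied the layered model used here. They obtained a gap of order $K\log D$ under fast Rayleigh fading, and of order $K^2\log D$ for fixed gains of unit modulus. Niesen, Nazer and Whiting [7] obtained the depth-independent gap $7K^3+5K\log K$ under fast Rayleigh fading. Their scheme matches channel realizations across time, which is not possible with fixed gains. For almost all fixed gains, Niesen and Whiting [9] showed that compute-and-forward [8] attains $K$ degrees of freedom, a gap of $o(\log\mathrm{SNR})$. The bounds in [6], [7] hold at moderate SNR, unlike Theorem 3.1. We know of no earlier result for generic fixed gains with a gap that is linear in $K$ and independent of $D$.

Several ingredients are borrowed. Link-by-link rounding and pruning are from [1]. Linear checks that add across transmitters are from [12], [8]. Undoing one hop with the next is the idea of aligned network diagonalization [13]. The analysis uses the distinguishability argument of [3] and a change of measure in the style of [14]. Balancing an auxiliary perturbation against the channel noise is as in [5].

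## II. Model

### A. System model

Let $K\ge2$ and $\mathcal K=\{1,\dots,K\}$. There are layers $0,\dots,D$, each with $K$ antennas. Layer $0$ is the source, layer $D$ is the destination, and every other antenna is a separate full-duplex, strictly causal relay. Hop $\ell$ joins layer $\ell-1$ to layer $\ell$:

$$y_j^\ell=s_j^\ell+z_j^\ell,\qquad s_j^\ell=\sum_{i\in\mathcal K}h^\ell_{ji}x_i^\ell .$$

The noises are independent $\mathcal{CN}(0,1)$ and each antenna has average power $P$. The matrices $H_\ell=(h^\ell_{ji})$ are fixed and known when the code is designed. The capacity is $C(P)$. Logarithms are to base 2.

A matrix is *$\alpha$-regular* if every minor, of every order, has modulus in $[1/\alpha,\alpha]$. Almost every matrix is $\alpha$-regular for some $\alpha$. Except in Section VI, all the $H_\ell$ are $\alpha$-regular. The entries $g^\ell_{ji}$ of $H_\ell^{-1}$ then have moduli in $[\alpha^{-2},\alpha^2]$.

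Let $\overline C(P)\ge C(P)$ be the cut-set bound, maximized over all joint input laws. Let $C_{\rm iid}(P)$ be its value for independent $\mathcal{CN}(0,P)$ inputs.

A *simple cut* $(\ell,A)$ has on its source side all layers before $\ell-1$ and a nonempty set $A$ of antennas in layer $\ell-1$. For $\ell=1$ we require $A=\mathcal K$. Write $B=\mathcal K\setminus A$. Let $F$ consist of the rows $B$ of $H_{\ell-1}$, and $F'$ of the columns $A$ of $H_\ell$. With an empty determinant equal to 1, put

$$m(\ell,A)=\log\det(FF^*)+\log\det(F'^*F'),\qquad m=\min_{(\ell,A)}m(\ell,A).$$

Taking $A=\mathcal K$ shows that $m\le2\log\alpha$.

*Lemma 2.1:* We have

$$C_{\rm iid}(P)\le K\log(P+K^2\alpha^4)+m,\qquad \overline C(P)\le K\log(P+K^2\alpha^4)+m+0.531K .$$

*Proof:* The inverse of a square submatrix has entries of modulus at most $\alpha^2$. Hence the singular values of $F$ and $F'$ are at least $1/(K\alpha^2)$. Let $G$ be either matrix, with singular values $\sigma_1,\dots,\sigma_r$, and let $\Pi$ project onto $(\ker G)^\perp$. For an input covariance $\Sigma$, the arithmetic-geometric mean inequality gives

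$$\det(I+G\Sigma G^*)\le\Big(K^2\alpha^4+\frac{\operatorname{tr}\Pi\Sigma}{r}\Big)^r\prod_k\sigma_k^2 .$$

For $F'$ the trace is at most $|A|P$. For $F$ it is $|B|P$ with independent inputs, and at most $KP$ in general. Finally, $|B|\log(K/|B|)\le K(\log e)/e<0.531K$. ∎

### B. A superposition model with shares

Signals are now blocks, written as row vectors in $\mathbb C^n$. Fix $0<\eta\le1/80$ and set

$$\delta=\frac{\eta}{6K^2},\qquad \omega=\frac{\eta}{4K^2\alpha^2}.$$

Let $[\,\cdot\,]$ denote rounding to the nearest point of the grid $\mathbb G=\delta(\mathbb Z+\imath\mathbb Z)^n$. Rounding moves a vector by at most $\delta\sqrt n$.

The source simulates an extra hop $0$ internally, with $H_0=H_1$. Transmitter $i$ of hop $\ell$, for $0\le\ell\le D$, chooses a *pair* $(x_i^\ell,v_i^\ell)$ with

$$\|x_i^\ell\|\le\sqrt{nP},\qquad v_i^\ell\in\mathbb G,\qquad\|v_i^\ell\|\le\sqrt n. \tag{1}$$

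Only $x_i^\ell$ is sent. We call $v_i^\ell$ the *slack*. Let $\mu$ be the law under which $x$ and $v$ are independent and uniform on the sets in (1).

The digital signals are $u_j^0=[s_j^0]$ and, for $\ell\ge1$,

$$u_j^\ell=\sum_{i=0}^K a_{ji}^\ell, \tag{2}$$

where

$$a_{j0}^\ell=[\omega x_j^{\ell-1}]-v_j^{\ell-1},\qquad a_{ji}^\ell=[h_{ji}^\ell x_i^\ell]-[\omega g_{ji}^{\ell-1}u_i^{\ell-1}]\quad(i\in\mathcal K).$$

Transmitter $i$ of hop $\ell$ *owns* the term $a^{\ell+1}_{i0}$ and, if $\ell\ge1$, the terms $a^\ell_{1i},\dots,a^\ell_{Ki}$. It can compute them from its pair and $u_i^{\ell-1}$.

The sum $\sum_i[h_{ji}^\ell x_i^\ell]$ is a discrete superposition of the kind used in [1]. The vectors $[\omega g^{\ell-1}_{ji}u^{\ell-1}_i]$ are the *shares*. Their sum nearly cancels $[\omega x_j^{\ell-1}]$.

*Lemma 2.2:* For all pairs satisfying (1) and all $\ell\ge1$,

$$\|u_j^\ell-s_j^\ell+v_j^{\ell-1}\|\le\eta\sqrt n/K. \tag{3}$$

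Moreover, $\|u_j^\ell-s_j^\ell\|\le(1+\eta)\sqrt n\le2\sqrt n$ for all $\ell\ge0$.

*Proof:* The second claim holds for $\ell=0$, and for $\ell\ge1$ it follows from (3). Suppose it holds for $\ell-1$. There are $2K+1$ roundings in (2), and $x_j^{\ell-1}=\sum_i g_{ji}^{\ell-1}s_i^{\ell-1}$. So the left side of (3) is at most

$$(2K+1)\delta\sqrt n+\omega K\alpha^2\cdot2\sqrt n\le\eta\sqrt n/K.\qquad∎$$

## III. Operating the Gaussian network over the digital interface

Let $p$ be a prime between $p_0$ and $2p_0$, where

$$p_0=\big(\pi e(\sqrt2+4\eta)^2/\delta^2\big)^n .$$

For $1\le\ell\le D+1$ and $j\in\mathcal K$, choose a uniformly random homomorphism $\varphi_j^\ell:\mathbb G\to\mathbb Z_p$, called a *hash*. Choose also uniform *offsets* $t_{j0}^\ell,\dots,t_{jK}^\ell\in\mathbb Z_p$. All these choices are independent.

Pruning the transmit signals: Each transmitter must satisfy the *check*

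$$\varphi_j^\ell(a_{ji}^\ell)=t_{ji}^\ell \tag{4}$$

for every term that it owns. It thus has $d=K+1$ checks, or $d=1$ on hop $0$. The *key* of a transmitter is the message on hops $0$ and $1$. For transmitter $i$ of hop $\ell\ge2$ it is $u_i^{\ell-1}$.

Each transmitter has a table with one pair for every key. The entries are drawn independently from $\mu$ conditioned on the checks. If the pairs that pass the checks have $\mu$-measure less than $p^{-d}/2$, the transmitter *fails* at that key and uses $(0,0)$.

The tables and (2) assign to each message a noiseless *trajectory* of pairs and digital signals. Let $X^\ell$, $V^\ell$ and $U^\ell$ be the $K\times n$ matrices with rows $x_i^\ell$, $v_i^\ell$ and $u_i^\ell$. A message is *good* if no transmitter fails on its trajectory and, for every $\ell$,

$$\|X^\ell\|_{\rm op}\le(1+\eta)\sqrt{nP},\qquad\|V^\ell\|_{\rm op}\le(1+\eta)\sqrt n. \tag{5}$$

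Encoding and decoding in the Gaussian network: Receiver $j$ of hop $\ell$ looks for the unique $u\in\mathbb G$ with

$$\varphi_j^\ell(u)=\sum_{i=0}^K t^\ell_{ji},\qquad\|y_j^\ell-u\|\le(\sqrt2+2\eta)\sqrt n. \tag{6}$$

It takes $u=0$ if there is no unique solution. A relay uses $u$ as its key and transmits the signal in its table during the next block. The destination outputs the unique good message whose $U^D$ matches its $K$ decoded signals. Successive messages are pipelined, so the delay of $D$ blocks costs an arbitrarily small fraction of the rate. The power constraint always holds, by (1).

*Theorem 3.1:* Let $0<\epsilon\le1$. There is a threshold $P_0\le(K\alpha/\epsilon)^{O(K^3)}$, depending only on $K,\alpha,\epsilon$, with the following property. For every $P\ge P_0$, every $D$ and all $\alpha$-regular $H_1,\dots,H_D$, the procedure above achieves the rate

$$R=K\log P+m-2K-\epsilon .$$

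In particular, above the threshold for $\epsilon=1/100$,

$$C(P)\ge\overline C(P)-2.54K\qquad\text{and}\qquad C(6P)\ge\overline C(P).$$

The threshold depends on the gains through $\alpha$, but the gap does not. The depth may tend to infinity with $P$ held fixed.

## IV. Proof of Theorem 3.1

We first explain informally why the checks are cheap. A relay's $K$ checks on the current hop discard all but a fraction $p^{-K}$ of its signals. If the surviving set were fixed, this would cost $K\log p$ bits per relay per block. But the set moves with the relay's shares, and the shares depend on the message. Which set is used therefore carries information, and only the sum of the shares for each receiver is constrained.

Two costs remain. A receiver must remove both the noise and the slack, which costs one bit. The transmitter that chooses the slack has only half the volume per dimension that the receiver must allow for, which costs another. The proof shows that a collision between two messages involves $2K$ such one-bit factors, however many hops come before it.

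### A. The proof

*1) Conventions:* Take $\eta=\epsilon/(40K)$, and let $n\to\infty$ with $P$ and $D$ fixed. The letter $c$ denotes a quantity at most $(K\alpha/\eta)^{O(K^2)}$. It may change from line to line but never depends on $P$, $D$ or $n$. Thus $p^{K^2}\le c^n$. We assume throughout that $P>2c$.

A ball of radius $r\sqrt N$ in $\mathbb C^N$ has volume at most $(\pi er^2)^N$, and this is exact up to a factor $2^{o(N)}$. Comparing grid cells with balls, the number $N_v$ of possible slacks satisfies

$$p/N_v\le\beta^n2^{o(n)},\qquad\beta=\Big(\frac{\sqrt2+4\eta}{1-\eta}\Big)^2. \tag{7}$$

Identify $\mathbb G$ with $\mathbb Z^{2n}$. All grid vectors that occur below have coordinates $O(\sqrt n)$, where the constant may depend on $P$. Since $p$ is exponential in $n$, these vectors are determined by their residues modulo $p$. Spans and ranks are taken over $\mathbb Z_p$. A subspace of dimension at most $K$ contains only polynomially many such vectors, because each of its elements is determined by a fixed set of at most $K$ coordinates.

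*2) The pruned sets are large:*

*Lemma 4.1:* For a fixed message, the probability that some transmitter fails tends to zero.

*Proof:* Consider transmitter $i$ of hop $\ell\ge1$ and put

$$\psi(x,v)=\big(\varphi_1^\ell([h_{1i}^\ell x]),\dots,\varphi_K^\ell([h_{Ki}^\ell x]),\ \varphi_i^{\ell+1}([\omega x]-v)\big).$$

On hop $0$, keep only the last component. The checks read $\psi(x,v)=\tau$. The transmitter's offsets are independent of the hashes and of the earlier part of the trajectory. Hence $\tau$ is uniform and independent of the hashes.

Let $Z=p^d\mu(\psi^{-1}(\tau))$. Then $\mathbb EZ=1$ and

$$\mathbb EZ^2=p^d\Pr\{\psi(x,v)=\psi(\tilde x,\tilde v)\},$$

where the two pairs are independent with law $\mu$. If the arguments of some hash coincide for the two pairs, then $\|x-\tilde x\|\le c\sqrt n$, which has probability at most $(c/P)^n$. Otherwise the $d$ independent hashes all agree with probability $p^{-d}$. So $\mathbb EZ^2\le1+p^d(c/P)^n\to1$, and Chebyshev's inequality gives $\Pr\{Z<1/2\}\to0$. ∎

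*3) Decoding the digital signals:* Fix a message. Given the hashes and offsets, the law of its trajectory, restricted to no failure, has a density with respect to independent draws from $\mu$. This density is at most

$$2^{K(D+1)}\prod_{\text{checks}}p\,\mathbf 1\{\varphi(a)=t\}. \tag{8}$$

Averaging over the offsets turns the product into 1. So, to show that an event involving the hashes, the trajectory and the noise has vanishing probability, we may suppose that the pairs are independent with law $\mu$ and independent of the hashes.

Under that law, the rows of $X^\ell$ are independent, and invariant under permutations and sign changes of the coordinates. The inner product of two distinct rows has second moment $O(n)$. The same holds for $V^\ell$. Hence (5) holds with probability tending to one, and with Lemma 4.1 the message is good with probability tending to one.

If no transmitter fails, $u_j^\ell$ has the hash value required in (6), by (2) and (4). Also $\|z_j^\ell+v_j^{\ell-1}\|\le(\sqrt2+\eta)\sqrt n$ with probability tending to one, and then (3) puts $u_j^\ell$ in the ball in (6). This ball contains at most $(\pi e(\sqrt2+3\eta)^2/\delta^2)^n=o(p)$ grid points. Each point other than $u_j^\ell$ has the same hash value as $u_j^\ell$ with probability $1/p$.

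By a union bound over the first receiver to err, the Gaussian network follows the trajectory with probability tending to one.

*4) Patterns of two messages:* It remains to bound the probability that two good messages $w\ne\tilde w$ have the same $U^D$. Tildes mark the trajectory of $\tilde w$. Put $\Omega_{-1}=\Omega_0=\mathcal K$ and

$$\Omega_k=\{j:\tilde u_j^k\ne u_j^k\}\qquad(k\ge1).$$

Let $\ell$ be the first index with $\Omega_\ell=\emptyset$, and call $(\Omega_0,\dots,\Omega_\ell)$ the *pattern*. The number of patterns does not depend on $n$, so we treat them one at a time.

On hop $k$, the transmitters in $\Omega_{k-1}$ use different table entries for the two messages. We call these transmitters, their pairs and their terms *fresh*. The other transmitters have the same pair and the same terms for both messages.

A pattern is *simple* if $\Omega_k=\mathcal K$ for all $k\le\ell-2$. It then corresponds to the simple cut $(\ell,A)$ with $A=\Omega_{\ell-1}$.

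*5) Patterns that are not simple:* Condition on the hashes, the offsets, the trajectory of $w$, and the trajectory of $\tilde w$ before hop $k$. Unless a transmitter fails, the fresh pairs of hop $k$ are independent, each with density at most $2p^{K+1}$ with respect to $\mu$. By Lemma 2.2,

$$\|\tilde s_j^k-s_j^k\|\le4\sqrt n\qquad\text{for all }j\notin\Omega_k. \tag{9}$$

Let $b_k=|\Omega_k|$ and $r_k=\min(b_{k-1},K-b_k)$. If $r_k\ge1$, pick $r_k$ fresh transmitters and $r_k$ receivers outside $\Omega_k$, and condition on the other inputs. The corresponding minor has modulus at least $1/\alpha$, so (9) confines the chosen inputs to a set of volume at most $c^n$. The conditional probability of (9) with no failure is therefore at most $(c/P)^{nr_k}$. This bound is trivial when $r_k=0$.

Now

$$\sum_{k=1}^\ell r_k=\sum_{k=1}^\ell\big(b_{k-1}-b_k+\min(b_k,K-b_{k-1})\big)=K+\sum_{k=1}^\ell\min(b_k,K-b_{k-1}).$$

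If the pattern is not simple, some $k\le\ell-1$ has $b_{k-1}<K$ and $b_k\ge1$. The sum is then at least $K+1$, and the pattern contributes at most

$$(c/P)^{n(K+1)}. \tag{10}$$

*6) A change of measure for simple patterns:* Fix a simple pattern $(\ell,A)$. All transmitters of hops $0,\dots,\ell-1$ are fresh, as are those of hop $\ell$ in $A$. Let $Q$ be the following law on hops $0,\dots,\ell$. The pairs of $w$ and the fresh pairs of $\tilde w$ are independent with law $\mu$, and the other pairs of $\tilde w$ copy those of $w$.

As in (8), on this pattern and with no failure, the density with respect to $Q$ is at most

$$4^{K(D+1)}\prod_{\text{checks}}p\,\mathbf 1\{\varphi(a)=t\}\prod_{\text{fresh checks}}p\,\mathbf 1\{\varphi(\tilde a)=t\}.$$

Averaging over the offsets leaves the factor $p\,\mathbf 1\{\varphi(\Delta)=0\}$ for each fresh term, where $\Delta=\tilde a-a$. Next average over a hash. This gives $p$ raised to its *nullity*, the number of differences $\Delta$ that it checks minus their rank. If $\nu$ is the sum of all the nullities, the pattern contributes at most

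$$4^{K(D+1)}\,\mathbb E_Q[\mathbf 1_{\mathcal E}\,p^\nu]. \tag{11}$$

Here $\mathcal E$ is the event that the pattern occurs and that $\tilde w$ satisfies (5) through hop $\ell$.

For $1\le k\le\ell$, the differences checked by $\varphi_j^k$ are $\Delta^k_{j0}$ and $\Delta_{ji}^k$ for $i\in\Omega_{k-1}$. They sum to $\tilde u_j^k-u_j^k$, so they have the same nullity as the list

$$\tilde u_j^k-u_j^k,\qquad\Delta_{ji}^k\quad(i\in\Omega_{k-1}). \tag{12}$$

Call hop $k$ *degenerate* if, for some $j$, some $\Delta_{ji}^k$ in (12) lies in the span of the other members. On a hop that is not degenerate, the nullity of $\varphi_j^k$ is 1 if $\tilde u_j^k=u_j^k$ and 0 otherwise. On a degenerate hop it is larger by at most $K$. Finally, for $i\in A$, the hash $\varphi_i^{\ell+1}$ checks the single difference $\Delta_{i0}^{\ell+1}$.

Let $J$ be the set of degenerate hops, and let $T=\{i\in A:\Delta_{i0}^{\ell+1}=0\}$. Then

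$$\nu\le|B|+K+|T|+K^2|J|,\qquad |B|+|T|\le K. \tag{13}$$

We split (11) according to $J$ and $T$. In the next two steps we work under $Q$ and condition on the trajectory of $w$.

*7) Degenerate hops are negligible:* Suppose that hop $k$ is degenerate because of $\Delta_{ji}^k$. Fix $\tilde X^k$ and the rows $\tilde s_{i'}^{k-1}$ for $i'\ne i$. By Lemma 2.2, the grid points $\tilde u_j^k$ and $\tilde u_{i'}^{k-1}$, $i'\ne i$, have at most $c^n$ possible joint values. Each value determines the other members of (12). Their span allows polynomially many values of $\Delta_{ji}^k$.

Each of these determines $[\omega g_{ji}^{k-1}\tilde u_i^{k-1}]$. Since $|g_{ji}^{k-1}|\ge\alpha^{-2}$, it confines $\tilde s_i^{k-1}$ to a ball of radius $c\sqrt n$. So degeneracy implies the following event $\mathcal D_k$: for some $i\in\Omega_{k-1}$, the row $\tilde s_i^{k-1}$ lies in a set of volume at most $c^n$ that is determined by $\tilde X^k$ and the other rows $\tilde s_{i'}^{k-1}$. This event involves only $\tilde X^{k-1}$ and $\tilde X^k$.

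All inputs of hop $k-1$ are fresh. Hence $H_{k-1}\tilde X^{k-1}$ has density at most $\alpha^{2n}(\pi eP)^{-nK}2^{o(n)}$, and each of its rows lies in a ball of radius $K\alpha\sqrt{nP}$. Integrating over row $i$ first gives

$$Q(\mathcal D_k\mid\tilde X^k)\le(c/P)^n .$$

Let $\mathcal C_k$ be the event (9), which involves only $\tilde X^k$. The event $\mathcal C_{\ell-1}$ restricts the rows in $B$, while $\mathcal D_\ell$ restricts a row in $A$. The same integration gives

$$Q(\mathcal C_{\ell-1})\le(c/P)^{n|B|},\qquad Q(\mathcal C_{\ell-1}\cap\mathcal D_\ell\mid\tilde X^\ell)\le(c/P)^{n(|B|+1)}.$$

Also $Q(\mathcal C_\ell)\le(c/P)^{n|A|}$, as in step 5.

Integrate out the independent matrices $\tilde X^0,\tilde X^1,\dots,\tilde X^\ell$ in this order, using these bounds in turn. The probability of $\mathcal E$ with a given set $J$ is at most $(c/P)^{n(K+|J|)}$. If $J\ne\emptyset$, then $p^\nu\le c^{n|J|}$ by (13). These cases together contribute at most (10), up to a factor independent of $n$.

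*8) The main term:* Let $J=\emptyset$ and fix $T$. Condition first on all the $\tilde X^k$. By (2), $\tilde u_j^k$ equals $-\tilde v_j^{k-1}$ plus a function of the inputs and of slacks on hops before $k-1$. So, given the earlier slacks, the equality $\tilde u_j^k=u_j^k$ prescribes $\tilde v_j^{k-1}$. Likewise, $i\in T$ prescribes $\tilde v_i^\ell$.

In all, $|B|+K+|T|\le2K$ independent slacks are prescribed, each with probability at most $1/N_v$. By (13), there is at most one factor $p$ for each of them. By (7), the slacks and the weight $p^\nu$ together contribute at most

$$\beta^{2Kn}2^{o(n)}. \tag{14}$$

The event $\mathcal E$ also restricts the independent matrices $\tilde X^{\ell-1}$ and $\tilde X^\ell$. Let $F$ and $F'$ be the matrices of the cut $(\ell,A)$.

For hop $\ell-1$, apply a unitary change of basis that splits $\tilde X^{\ell-1}$ into $|A|$ rows for $\ker F$ and $|B|$ rows for its orthogonal complement. By (5), the first part has Frobenius norm at most $(1+\eta)\sqrt{n|A|P}$. By Lemma 2.2, $F\tilde X^{\ell-1}$ is within Frobenius distance $(1+\eta)\sqrt{n|B|}$ of the rows $B$ of $U^{\ell-1}$. Multiplying the resulting volume by the density $(\pi eP)^{-nK}2^{o(n)}$ bounds the probability by

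$$\Big(\frac{(1+\eta)^{2K}}{P^{|B|}\det(FF^*)}\Big)^n2^{o(n)}. \tag{15}$$

For hop $\ell$, we have $\tilde U^\ell=U^\ell$. So (3) and (5) give $\|H_\ell\tilde X^\ell-U^\ell\|_{\rm op}\le(1+2\eta)\sqrt n$. The projection of this matrix onto the range of $F'$ has Frobenius norm at most $(1+2\eta)\sqrt{n|A|}$. Only the rows of $\tilde X^\ell$ in $A$ are random, so this has probability at most

$$\Big(\frac{(1+2\eta)^{2K}}{P^{|A|}\det(F'^*F')}\Big)^n2^{o(n)}. \tag{16}$$

We have $2K\log\beta+4K\log(1+2\eta)\le2K+35K\eta$. Hence the product of (14), (15) and (16) is at most

$$2^{-n(K\log P+m(\ell,A)-2K-7\epsilon/8-o(1))}. \tag{17}$$

*9) The achievable rate:* Take a union bound over at most $2^{nR}$ competing messages. The terms (17) give a vanishing total by the choice of $R$. So do the terms (10) once $P>2\alpha^2c^{K+1}$, because $R\le K\log P+2\log\alpha$. Together with step 3, this shows that the average error probability tends to zero. Some fixed choice of hashes, offsets and tables does at least as well as the average.

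Every condition on $P$ is met above a threshold $P_0\le(K\alpha/\epsilon)^{O(K^3)}$ that does not involve $D$. We may also require

$$K\log(1+4K^2\alpha^4/P_0)\le\epsilon/2. \tag{18}$$

For $\epsilon=1/100$, Lemma 2.1 then gives $\overline C(P)-R\le2.531K+0.015\le2.54K$. The last assertion of the theorem follows because $\log6>2.54$. ∎

## V. Lower SNR

Below the threshold the rate is bounded. The network can then afford to let a single relay decode a small part of the data in each layer.

*Theorem 5.1:* There is $\gamma=O(K^{10}\log^2(K\alpha))$ such that, for every $D$, all $\alpha$-regular hop matrices and every $P\ge\alpha^2$,

$$C(P)\ge C_{\rm iid}(P/\gamma)-2 .$$

*Proof:* Take $\epsilon=1$. For $P\ge P_0$, Theorem 3.1, Lemma 2.1 and (18) give the claim with $\gamma=4$.

Let $\alpha^2\le P<P_0$ and put $L=C_{\rm iid}(P)$, so that $L=O(K^4\log(K\alpha))$. Set $N=\lceil2KL^2\rceil+2$ and $q=2KN$. Split the data into $N$ streams, which share each hop by time division. Stream $b$ is decoded by relay 1 of every relay layer congruent to $b$ modulo $N$. That relay passes the stream's message to all $K$ nodes of the next layer, which then act as a source with $K$ antennas. The $K$ nodes just before a decoding relay reach it through noiseless links of rate $L$, obtained by time division. A decoding relay adjacent to the source or the destination exchanges the message with it directly.

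Over the remaining hops use noisy network coding ([4, Theorem 1]; see also [6, Sec. VI]). With Gaussian inputs and quantization noise of variance $q$, it achieves the minimum cut value at noise variance $1+q$, less $\log(1+1/q)$ for each quantizing antenna. A cut of a segment either crosses a link of rate $L$ or extends to a cut of the whole network with the same value. A segment has at most $KN$ quantizing antennas, and $KN\log(1+1/q)<1$. So each stream attains the rate $R_0=C_{\rm iid}(P/(1+q))-1\le L$.

A link used alone has capacity at least $\log(1+P/\alpha^2)\ge1$. Each hop enters a decoding relay for at most one stream, and leaves one for at most one stream. One channel use of every stream therefore takes at most $N+2KL$ uses of each hop. The overall rate is at least

$$\frac{NR_0}{N+2KL}\ge R_0-\frac{2KL^2}{N}\ge R_0-1 .$$

Finally, $1+q=O(K^{10}\log^2(K\alpha))$. ∎

## VI. Limits on other schemes

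If every $H_\ell$ is unitary, then $m=0$ and

$$\overline C(P)=K\log(1+P).$$

Indeed, a cut between two layers gives the upper bound. For the lower bound, let a cut have $b_k$ antennas of layer $k$ on its source side. Its matrix on hop $k$ has at least $b_{k-1}-b_k$ singular values equal to 1, and these numbers sum to $K$.

### A. Independent messages lose $K\log K$ bits

In compute-and-forward as formulated in [7], [9], the transmitters of a hop hold independent messages of rates $R_i$. Each receiver reliably decodes some function of the messages, and these functions together determine all the messages.

*Proposition 6.1:* Every such scheme has $R_i\le\log(1+P\max_j|h_{ji}|^2)$.

*Proof:* Give an observer all messages but the $i$th, and the output of a Gaussian channel from transmitter $i$ with gain $\max_j|h_{ji}|$. For each $j$, the observer can produce a signal whose joint law with the messages is that of $y_j$. By a union bound it decodes all $K$ functions, and hence message $i$. Now apply the converse for the Gaussian channel. ∎

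Let $K$ be prime and let every $H_\ell$ be the unitary Fourier matrix. All its minors are nonzero, by Chebotarev's theorem [18]. Proposition 6.1 limits the sum rate to $K\log(1+P/K)$, a loss of $K\log K-o(1)$ bits as $P\to\infty$. Theorem 3.1 loses only $2K+o(1)$ bits on the same network.

### B. A loss linear in $K$ is necessary

*Theorem 6.2:* Let $K$ be even, $D\ge3$ and $P\ge100$. Let every hop have the same unitary matrix $H$, whose four $K/2\times K/2$ blocks have squared operator norm at most $0.53$. Then $C(P)\le\overline C(P)-K/30$.

Such an $H$ can be chosen with all minors nonzero. The matrix $2^{-1/2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$ satisfies the norm condition strictly. Each minor is a nonzero real-analytic function on the connected unitary group, so a small unitary perturbation makes all of them nonzero.

We adapt the argument of Wu and Özgür [11]. The next lemma is a variant of inequalities in [11], [15], [16], stated for a randomized relay map.

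*Lemma 6.3:* Let $S\in\mathbb C^N$ have finite second moment. Let $Y=S+Z$ and $Y'=S+Z'$, where $Z,Z'$ are $\mathcal{CN}(0,I)$ and $S,Z,Z'$ are independent. Let $\hat Y$ be a random function of $Y$, and suppose $b=I(Y;\hat Y\mid S)<\infty$. Then

$$I(S;\hat Y)-I(Y';\hat Y)\le2N\log(1+\theta),\qquad\theta=\sqrt{b\ln2/N}.$$

*Proof:* The left side equals $h(Y'|\hat Y)-h(Y|\hat Y)-b$. Talagrand's inequality [17] says that the squared quadratic Wasserstein distance of a law from $\mathcal{CN}(0,I)$ is at most its relative entropy with respect to $\mathcal{CN}(0,I)$, in nats. Apply it to the law of $Z$ given $(S,\hat Y)$. We may then couple $Z'$ with $Z$, keeping $Z'$ independent of $(S,\hat Y)$, so that $\mathbb E\|Y-Y'\|^2\le N\theta^2$. This settles the case $\theta=0$.

Otherwise let $G\sim\mathcal{CN}(0,\theta I)$ be independent of everything else. Then

$$h(Y'|\hat Y)\le I(Y;Y+G\mid\hat Y)+h(Y'-Y-G)\le h(Y+G\mid\hat Y)+N\log(1+\theta),$$

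and

$$h(Y+G\mid\hat Y)-h(Y|\hat Y)=I(G;Y+G\mid\hat Y)\le I(G;Z+G\mid S,\hat Y)\le N\log(1+\theta)+b .$$

Add the two inequalities. ∎

*Proof of Theorem 6.2:* Write $L=\log(1+P)$, and consider reliable codes of rate $K(L-\lambda)$ with message $w$. We omit $o(n)$ terms. Let $X$ and $Y$ be the input and output blocks of hop 2, and let $\hat Y=H^*y^3$. Each $\hat Y_j$ is $x_j^3$ plus independent unit noise, so it is a random function of $Y_j$ alone.

By Fano's inequality, $I(X;\hat Y)\ge I(w;\hat Y)\ge nK(L-\lambda)$. Since $I(Y;\hat Y)\le nKL$, we get $I(Y;\hat Y\mid X)\le nK\lambda$. Given $X$, the two halves of the receivers are independent, so this conditional information is the sum of their contributions.

The total signal power received on hop 1 is at most $KP$. One half $A'$ of layer 1 therefore has $I(w;X_{A'})\le nKL/2$. Let $A$ be the other half, and let $Y^*=\sqrt{0.53}\,X_A+Z^*$ with fresh unit noise. Summing over the two halves $B$ of the receivers,

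$$\begin{aligned}nK(L-\lambda)&\le I(w;X_{A'})+I(X_A;\hat Y\mid X_{A'})\\&\le\frac{nKL}2+\frac{nK}2\log(1+0.53P)+\sum_B I(X_A;\hat Y_B\mid Y^*,X_{A'}).\end{aligned}$$

By the norm condition, from $(Y^*,X_{A'})$ and additional noise one can generate a copy $Y_B'$ of $Y_B$ with independent channel noise. So each summand is at most $I(X;\hat Y_B)-I(Y'_B;\hat Y_B)$. Lemma 6.3 and concavity bound the sum by $2nK\log(1+\sqrt{\lambda\ln2})$. Hence

$$\lambda+2\log\big(1+\sqrt{\lambda\ln2}\big)\ge\frac12\log\frac{1+P}{1+0.53P}>0.45 .$$

The left side is less than $0.442$ for $\lambda\le1/30$. ∎

## VII. Concluding remarks

For $\alpha$-regular layered networks at high SNR, a digital interface comes within a constant power factor of the cut-set bound at every width and depth. The correlation that exact decoding requires can be regenerated by the channel, one hop at a time.

We have not determined the best constant. For unitary hops with nonzero minors and even $K$, the worst-case high-SNR loss lies between $K/30$ and $2K$ bits. The scheme uses random tables and is not computationally efficient. It also needs every relay to hold a nonzero share of every constraint, so the proof does not cover sparse layers. Whether a gap of $O(K)$ bits holds at all depths for moderate SNR is left open.
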